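\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Joint Confidence Guarantee for\\ Negative-Binomial Monte Carlo Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The negative-binomial Monte Carlo technique estimates an unknown probability $p$ from the number of independent realizations needed to observe $N$ occurrences of an event. Its known asymptotically exact guarantees refer to one estimate, with $N$ fixed in advance. This paper considers any number of estimates taken from the same run, on nested or overlapping segments with at least three occurrences each. The probability that all of them lie in prescribed relative intervals is proved to be at least its asymptotic value for $p \rightarrow 0$, whatever $p$, provided that this value is at least $85\%$. The figure cannot be lowered to $76\%$, and explicit sufficient conditions are given for lower levels. The result applies to sliding-window estimates and to simulations in which $N$ is chosen after seeing the data. At levels of $90\%$ or more, an analogous bound holds for any convex constraint on finitely many occurrence times, with a tolerance of one realization.
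\end{abstract}

\section{Introduction}
\label{sec: intro}

In negative-binomial Monte Carlo (NBMC) simulation \cite{Mendo06}, independent realizations of an experiment are generated until an event $H$ has occurred $N$ times. If this takes $\va n$ realizations,\footnote{Boldface indicates random variables and random vectors.} the probability $p$ of $H$ is estimated as $\hat{\va p} = (N-1)/\va n$. As $p \rightarrow 0$, the confidence $\Pr[p/\mu_2 \leq \hat{\va p} \leq p\mu_1]$ tends to\footnote{$\gamma(N,\cdot)$ is the distribution function of a sum of $N$ independent exponential variables with unit mean.}
\begin{equation}
\label{eq: single}
\gamma(N,(N-1)\mu_2)-\gamma\left(N,\frac{N-1}{\mu_1}\right).
\end{equation}
Mendo and Hernando \cite{Mendo08} proved that this limit is the worst case: for $N \geq 3$, the confidence exceeds \eqref{eq: single} for every $p$ if
\begin{equation}
\label{eq: old cond}
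\mu_1 \geq \frac{N-1}{N-\frac 1 2-\sqrt{N-\frac 1 2}}, \quad
\mu_2 \geq \frac{N+\sqrt N}{N-1}.
\end{equation}
In \cite{Mendo10} they obtained the largest confidence that any estimator can guarantee for a given $N$, and an estimator that attains it under similar conditions.

These results refer to a single estimate. A simulation, however, usually produces many. The running estimate is watched, the run is extended or stopped according to what is seen, and estimates on moving windows are used to detect drift or bursts. It is then natural to ask whether the limit $p \rightarrow 0$ is still the worst case for the probability that \emph{all} these estimates are accurate. The answer does not follow from \cite{Mendo08}, because overlapping estimates are strongly dependent and a union bound falls short of the joint limit.

To our knowledge, this question has not been considered before. The classical comparisons between binomial and Poisson probabilities \cite{Hoeffding56,Anderson67} deal with one count. Time-uniform Chernoff bounds \cite{Howard20} cover infinitely many nested estimates, but do not attain the limiting probability. Poisson approximations for moving windows \cite{Fang16} carry error terms of unknown sign. Huber's method \cite{Huber17} reproduces the limiting distribution exactly by adding random noise to the data, and thus does not apply to the non-randomized estimator.

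In this paper the question is answered in the affirmative for all usual confidence levels:
\begin{itemize}
\item
For any family of segments of a run, with at least three occurrences each, and any relative intervals, the joint confidence is at least its asymptotic value if the latter is at least $0.85$. That value is then the exact guaranteed joint confidence. Lower levels are covered under explicit conditions on the intervals.
\item
At levels of $0.9$ or more, the same comparison holds for any convex constraint on finitely many occurrence times, if each of these is allowed a tolerance of one realization.
\end{itemize}
The method differs from the term-by-term comparison used in \cite{Mendo08}. The limit process is written as the actual process plus independent rounding errors, and these are averaged out by means of a discrete Brunn--Minkowski inequality. Section \ref{sec: result} contains the results and Section \ref{sec: concl} the conclusions. Auxiliary lemmas are proved in the Appendix.

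\section{Result}
\label{sec: result}

Let $\va n_k$ be the index of the realization in which $H$ occurs for the $k$-th time, with $\va n_0=0$. A \emph{segment} is a pair of integers $s=(i,j)$ with $i \geq 0$ and $N_s = j-i \geq 3$. The NBMC estimate on this segment is
\begin{equation}
\hat{\va p}_s = \frac{N_s-1}{\va n_j-\va n_i}.
\end{equation}
Consider a finite or infinite family $\mathcal S$ of segments, and for each $s \in \mathcal S$ let $\mu_{1,s}$, $\mu_{2,s} \in (1,\infty]$ be given. An infinite value means that the corresponding limit is not imposed. With
\begin{equation}
a_s = \frac{N_s-1}{\mu_{1,s}}, \quad b_s = (N_s-1)\mu_{2,s},
\end{equation}
the \emph{joint confidence} is
\begin{equation}
\begin{split}
c & = \Pr[p/\mu_{2,s} \leq \hat{\va p}_s \leq p\mu_{1,s} \text{ for all } s \in \mathcal S] \\
& = \Pr[a_s \leq p(\va n_j-\va n_i) \leq b_s \text{ for all } s=(i,j) \in \mathcal S].
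\end{split}
\end{equation}
Let $\va\tau_1, \va\tau_2, \ldots$ be independent exponential variables with unit mean, and let $\va t_k = \va\tau_1+\cdots+\va\tau_k$, $\va t_0=0$. The joint counterpart of \eqref{eq: single}, which does not depend on $p$, is
\begin{equation}
\label{eq: cbar}
\bar c = \Pr[a_s \leq \va t_j-\va t_i \leq b_s \text{ for all } s=(i,j) \in \mathcal S].
\end{equation}

\begin{proposition}
\label{prop: main}
The bound $c \geq \bar c$ holds for every $p \in (0,\,1)$, and $c \rightarrow \bar c$ as $p \rightarrow 0$, in each of the following cases:
\begin{itemize}
\item[(i)]
$\bar c \geq 0.85$.
\item[(ii)]
$\bar c>0$ and, for every $s \in \mathcal S$,
\begin{equation}
\label{eq: cond}
a_s \leq \max\{0,\, N_s-1-d_s\}, \quad b_s \geq N_s+1+d_s,
\end{equation}
where
\begin{equation}
\label{eq: d}
d_s = \sqrt{\frac{(N_s+2)(1-\bar c)}{3\bar c}}.
\end{equation}
\end{itemize}
\end{proposition}

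\begin{proof}
We first reduce (i) to (ii). If $\bar c \geq 0.85$, then $d_s \leq \sqrt{(N_s+2)/17}$. Keeping only one limit in \eqref{eq: cbar} gives $\gamma(N_s,a_s) \leq 0.15$ and $1-\gamma(N_s,b_s) \leq 0.15$. By Lemma \ref{lem: tails}, these inequalities imply \eqref{eq: cond}.

Consider now (ii) with $\mathcal S$ finite. We may assume that at least one limit is imposed, so that $\bar c<1$ and $d_s>0$. Let $L$ be the largest index that appears in $\mathcal S$, and write $\va n = (\va n_1,\ldots,\va n_L)$, $\va t = (\va t_1,\ldots,\va t_L)$.\footnote{For any vector $x \in \mathbb R^L$, the convention $x_0=0$ is used.} Let $K \subseteq \mathbb R^L$ be defined by those inequalities $a_s \leq x_j-x_i$ and $x_j-x_i \leq b_s$ that are imposed, and let $A$ be the event $\va t \in K$. Thus $c = \Pr[p\va n \in K]$ and $\bar c = \Pr[A]$.

Define
\begin{equation}
\label{eq: lambda}
\lambda = -\ln(1-p), \quad \nu = \frac 1 p-\frac 1 \lambda.
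\end{equation}
The variables $\lceil \va\tau_k/\lambda \rceil$ are geometric with parameter $p$, so they can be taken as the differences $\va n_k-\va n_{k-1}$. Setting
\begin{equation}
\label{eq: coupling}
\va v_k = \lceil \va\tau_k/\lambda \rceil-\va\tau_k/\lambda, \quad
\va w_k = \va v_1+\cdots+\va v_k,
\end{equation}
we have $\va t = \lambda(\va n-\va w)$. By Lemma \ref{lem: rounding}, the rounding errors $\va v_k$ are independent of each other and of $\va n$, with mean $\nu>1/2$ and variance at most $1/12$.

To each imposed upper or lower limit we associate, respectively, the bounded variable
\begin{align}
\label{eq: xi}
\va\xi_s & = \left\lfloor \frac{b_s}{\lambda}+\va w_j-\va w_i \right\rfloor-\left\lfloor \frac{b_s}{p} \right\rfloor, \\
\label{eq: eta}
\va\eta_s & = \left\lceil \frac{a_s}{p} \right\rceil-\left\lceil \frac{a_s}{\lambda}+\va w_j-\va w_i \right\rceil.
\end{align}
This is the number of realizations by which the limit on $\va n_j-\va n_i$ is relaxed when $p\va n \in K$ is replaced by $\va t \in K$. We will show that
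\begin{equation}
\label{eq: negative}
\E[\va\xi_s \mid A]<0, \quad \E[\va\eta_s \mid A]<0.
\end{equation}

Write $\va w_j-\va w_i = \va z+\va v_j$, where $\va z$ is the sum of the other $N_s-1$ rounding errors. Lemma \ref{lem: rounding} provides a function $\va u$ of $\va v_j$ that is uniform on $(0,1)$ and satisfies $\va u \leq \va v_j \leq \va u+2\nu-1$. Therefore
\begin{align}
\va\xi_s & \leq \va\xi'_s = \left\lfloor \frac{b_s}{\lambda}+\va z+2\nu-1+\va u \right\rfloor-\frac{b_s}{p}+1, \\
\va\eta_s & \leq \va\eta'_s = \frac{a_s}{p}+1-\left\lceil \frac{a_s}{\lambda}+\va z+\va u \right\rceil.
\end{align}
For any real $y$, the variables $\lfloor y+\va u \rfloor$ and $\lceil y+\va u \rceil$ have means $y$ and $y+1$ respectively, and variance at most $1/4$. Conditioning on $\va z$ and using \eqref{eq: lambda} and \eqref{eq: cond}, we obtain
\begin{align}
\E[\va\xi'_s] & = -\nu(b_s-N_s-1) \leq -\nu d_s, \\
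\E[\va\eta'_s] & = -\nu(N_s-1-a_s) \leq -\nu d_s,
\end{align}
and both variances are at most $(N_s-1)/12+1/4 = (N_s+2)/12$. On the other hand, applying the Cauchy--Schwarz inequality to the covariance of a variable $\va\zeta$ with the indicator of $A$ gives
\begin{equation}
\label{eq: CS}
\E[\va\zeta \mid A] \leq \E[\va\zeta]+\sqrt{\Var[\va\zeta]\,\frac{1-\bar c}{\bar c}}.
\end{equation}
By \eqref{eq: d}, the conditional means of $\va\xi'_s$ and $\va\eta'_s$ are thus at most $-\nu d_s+d_s/2<0$. This establishes \eqref{eq: negative}.

Let $\va w^1, \va w^2, \ldots$ be independent vectors with the distribution of $\va w$ conditioned on $A$, and let $\va\xi^l_s$, $\va\eta^l_s$ be the corresponding values of \eqref{eq: xi} and \eqref{eq: eta}. From \eqref{eq: negative} and the strong law of large numbers, with probability $1$ all the sums $\sum_{l=1}^M \va\xi^l_s$ and $\sum_{l=1}^M \va\eta^l_s$ are negative for $M$ large enough. For such $M$, if $x^1,\ldots,x^M \in \mathbb Z^L$ satisfy $\lambda(x^l-\va w^l) \in K$, then
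\begin{equation}
\label{eq: average bounds}
\left\lceil \frac{a_s}{p} \right\rceil \leq \frac 1 M \sum_{l=1}^M (x^l_j-x^l_i) \leq \left\lfloor \frac{b_s}{p} \right\rfloor
\end{equation}
for all imposed limits. The bounds in \eqref{eq: average bounds} are integers. By property (c) in the Appendix, the rounded averages of $x^1,\ldots,x^M$ therefore belong to $B = \{x \in \mathbb Z^L: px \in K\}$. Lemma \ref{lem: transfer} now gives $c = \Pr[\va n \in B] \geq \bar c$. In addition, $p\va n = (p/\lambda)\va t+p\va w$ tends to $\va t$ as $p \rightarrow 0$, and $\va t$ lies on the boundary of $K$ with probability $0$. Hence $c \rightarrow \bar c$.

Finally, let $\mathcal S$ be infinite. Passing to a finite subfamily does not decrease $\bar c$, and so does not increase $d_s$. Thus every finite subfamily satisfies (ii). Exhausting $\mathcal S$ by finite subfamilies gives both $c \geq \bar c$ and $\limsup_{p \rightarrow 0} c \leq \bar c$.
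\end{proof}

In both cases $\inf_p c = \bar c$, so no larger joint confidence can be guaranteed for these estimates. The number of segments and the way in which they overlap enter the hypotheses only through $\bar c$.

Conditions \eqref{eq: old cond} imply that $N-1-a_s$ and $b_s-N-1$ are at least $\sqrt N-1$, where $N=N_s$. For $N \geq 8$ we have $(\sqrt N-1)^2 \geq (N+2)/3$. Consequently, if every segment has $N_s \geq 8$ and satisfies the conditions of \cite{Mendo08}, the joint bound holds as soon as $\bar c \geq 1/2$.

Some restriction on the level is necessary in (i). Take a single segment with $N_s=3$, $a_s=0$ and $b_s=b=3.99$, for which $\bar c = \gamma(3,b)>0.76$. As $p$ decreases to $b/k$, with $k$ a large integer, $1-c$ tends to
\begin{equation}
\sum_{r=0}^2 \binom{k-1}{r} \left(\frac b k\right)^r \left(1-\frac b k\right)^{k-1-r}
= 1-\bar c+\frac{b^3(4-b)e^{-b}}{4k}+O(k^{-2}).
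\end{equation}
Thus $c<\bar c$ for some values of $p$, and $0.85$ cannot be replaced by $0.76$.

Two families are of particular interest. The first consists of the windows $(i,i+N)$, $0 \leq i \leq L-N$. Here $1-c$ is the false-alarm probability, over $L$ occurrences, of a monitor that compares each window estimate with the nominal $p$. With $\mu_{2,s}=\infty$, the monitor is a scan test for bursts. By Proposition \ref{prop: main}, thresholds that give a false-alarm probability $\alpha \leq 0.15$ for a Poisson process give at most $\alpha$ for every $p$.

The second family consists of the initial segments $(0,k)$, $k \geq N$. Here $c$ is the probability that the running estimate is accurate at the $N$-th occurrence and at all later ones. It is therefore a lower bound on the confidence of the final estimate under any rule, data-dependent or not, for choosing the final $k \geq N$. For a common interval, classical random-walk formulas make the guarantee explicit.

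\begin{proposition}
\label{prop: running}
Let $\mathcal S = \{(0,k): k \geq N\}$ with $N \geq 3$, and let all segments have the same finite $\mu_1$, $\mu_2>1$. With $\rho$ the root in $(0,\,1)$ of $\rho = e^{-\mu_2(1-\rho)}$, define
\begin{align}
\varepsilon_1 & = \left(1-\frac 1 {\mu_1}\right) \sum_{j=N-1}^\infty \frac{(j/\mu_1)^{j+1}}{(j+1)!}\, e^{-j/\mu_1}, \\
\varepsilon_2 & = 1-\gamma(N,(N-1)\mu_2)+\gamma(N,\rho(N-1)\mu_2).
\end{align}
If $\varepsilon_1+\varepsilon_2 \leq 0.15$, then
\begin{equation}
\label{eq: running}
1-\varepsilon_1-\varepsilon_2 \leq \inf_p c \leq (1-\varepsilon_1)(1-\varepsilon_2).
\end{equation}
\end{proposition}

\begin{proof}
For $\theta>0$, let $\va S_j$ be the number of points $\va t_k$ in $(0,j\theta]$, minus $j$. This is a random walk whose steps are Poisson variables of mean $\theta$, minus $1$. We use two facts from \cite{Takacs67}. If $\theta<1$, the probability that $\va S_j<0$ for all $j \geq 1$ is $1-\theta$. If $\theta=\mu_2$, the probability that the walk ever reaches $-r$ is $\rho^r$, for $r \in \{1,2,\ldots\}$.

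With $\theta=1/\mu_1$, some lower limit in \eqref{eq: cbar} is violated if and only if $\va S_j \geq 1$ for some $j \geq N-1$, up to an event of probability $0$. The walk tends to $-\infty$ with steps not smaller than $-1$. Hence there is a last such $j$, and at that time $\va S_j=1$. Summing over $j$ gives the probability $\varepsilon_1$.

With $\theta=\mu_2$, some upper limit is violated if and only if $\va S_j \leq 0$ for some $j \geq N-1$. This has probability $\E[\min\{1,\rho^{\va S_{N-1}}\}]$, which equals $\varepsilon_2$ because $\rho^{-(N-1)} = e^{(N-1)\mu_2(1-\rho)}$.

The union bound now gives $\bar c \geq 1-\varepsilon_1-\varepsilon_2 \geq 0.85$, so that $\inf_p c = \bar c$ by Proposition \ref{prop: main}. The event that all lower limits hold is increasing in the variables $\va\tau_k$, and the event that all upper limits hold is decreasing. Since independent variables are associated \cite{Esary67}, $\bar c \leq (1-\varepsilon_1)(1-\varepsilon_2)$.
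\end{proof}

As an example, suppose that $p$ is to be estimated within a factor $\mu_1=\mu_2=2$ with confidence $95\%$. For one estimate, \eqref{eq: single} requires $N=9$. For $N=10$ we find $\varepsilon_1=0.0257$ and $\varepsilon_2=0.0199$. Thus, for every $p$, all estimates from the tenth occurrence on are within a factor $2$ with probability at least $95.4\%$. For $N=9$ the upper bound in \eqref{eq: running} is below $94.1\%$, so $10$ is the least valid value. By comparison, the time-uniform Chernoff method \cite{Howard20}, applied to the limit process, bounds the error probability by the sum of $(x/N)^N e^{N-x}$ for $x=(N-1)/2$ and $x=2(N-1)$. This first falls below $5\%$ at $N=16$.

Other summaries of a run, such as weighted averages of the intervals between occurrences, lead to constraints that are not given by segments. The method extends to every convex constraint, at the cost of a tolerance of one realization in each $\va n_k$.

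\begin{proposition}
\label{prop: convex}
Let $K \subseteq \mathbb R^L$ be closed and convex, with $\Pr[\va t \in K] \geq 0.9$. For every $p \in (0,\,1)$,
\begin{equation}
\Pr\left[p\va n \in K+(-p,p)^L\right] \geq \Pr[\va t \in K].
\end{equation}
\end{proposition}

\begin{proof}
We use \eqref{eq: lambda} and \eqref{eq: coupling}, with $A$ the event $\va t \in K$ and $\bar c = \Pr[A]$. We first show that $q = \E[\va w \mid A]/\nu$ is an interior point of $K$. Otherwise, by separation, there are $\alpha_1,\ldots,\alpha_L$ with $\sum_k \alpha_k^2=1$ such that
\begin{equation}
\sum_{k=1}^L \alpha_k(x_k-x_{k-1}) \leq \sum_{k=1}^L \alpha_k(q_k-q_{k-1})
= \sum_{k=1}^L \alpha_k+\frac 1 \nu \E\left[\sum_{k=1}^L \alpha_k(\va v_k-\nu) \,\middle|\, A\right]
\end{equation}
for all $x \in K$. By \eqref{eq: CS} and Lemma \ref{lem: rounding}, the last term is at most $2 \cdot (1/\sqrt{12}) \cdot (1/3) = 1/\sqrt{27}$. Hence $\bar c \leq \Pr[\va X \leq 1/\sqrt{27}]$, where $\va X = \sum_k \alpha_k(\va\tau_k-1)$. This variable has a log-concave density, zero mean and unit variance. For any such variable, $\Pr[\va X \leq 0] \leq 1-1/e$ and the density is at most $1$ \cite[lemmas 5.4 and 5.5]{Lovasz07}. This gives $\bar c \leq 1-1/e+1/\sqrt{27}<0.83$, a contradiction.

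Take $\va w^1, \va w^2, \ldots$ as in Lemma \ref{lem: transfer}, and let $\bar{\va w}$ be the average of the first $M$. With probability $1$, $\bar{\va w}/\nu \in K$ for $M$ large enough. If $\lambda(x^l-\va w^l) \in K$ for $l=1,\ldots,M$, the average $\bar x$ of these points satisfies
\begin{equation}
p\bar x = \frac p \lambda \cdot \lambda(\bar x-\bar{\va w})+p\nu \cdot \frac{\bar{\va w}}{\nu} \in K,
\end{equation}
because $K$ is convex and $p/\lambda+p\nu=1$. By property (b) in the Appendix, the rounded averages belong to $B = \{x \in \mathbb Z^L: px \in K+(-p,p)^L\}$, and Lemma \ref{lem: transfer} applies.
\end{proof}

The tolerance cannot be dropped in this generality. For $L=1$, $K=[0.1,\infty)$ and $p=0.099$, we have $\Pr[p\va n \in K] = 0.901$, whereas $\Pr[\va t \in K] = e^{-0.1}>0.904$.

\section{Conclusions}
\label{sec: concl}

The rare-event limit has been shown to be the worst case for an entire NBMC run. For any family of segments with at least three occurrences each, the guaranteed joint confidence is exactly \eqref{eq: cbar} whenever this value is at least $0.85$, or \eqref{eq: cond} holds. At these levels, a monitoring procedure based on such estimates can be designed once, for a Poisson process, and used for any $p$. The least level that can replace $0.85$ lies above $0.76$ and has not been determined. Nor do we know whether the term $d_s$ in \eqref{eq: cond} can be removed.

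\appendix

\section{Appendix}

The lemmas used in Section \ref{sec: result} are proved here. The independence stated in the first one is a classical property of the exponential distribution.

\begin{lemma}
\label{lem: rounding}
The variables $\va v_k$ in \eqref{eq: coupling} are independent of each other and of $\va n$, with mean $\nu>1/2$ and variance at most $1/12$. The variable $\va u = (e^{\lambda\va v_k}-1)/(e^\lambda-1)$ is uniform on $(0,1)$, and $\va u \leq \va v_k \leq \va u+2\nu-1$.
\end{lemma}

\begin{proof}
The pair $(\lceil \va\tau_k/\lambda \rceil, \va v_k)$ has density $\lambda e^{-\lambda g}e^{\lambda v}$, for $g \in \{1,2,\ldots\}$ and $v \in [0,1)$. This factorization gives the independence and the distribution of $\va u$. Taking means and variances in $\va\tau_k/\lambda = \lceil \va\tau_k/\lambda \rceil-\va v_k$, we obtain $\E[\va v_k]=\nu$ and
\begin{equation}
\Var[\va v_k] = \frac 1 {\lambda^2}-\frac{1-p}{p^2} = \frac 1 4 \left(\frac 1 {x^2}-\frac 1 {\sinh^2 x}\right), \quad x = \frac \lambda 2.
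\end{equation}
The bound $1/12$ is immediate for $x^2 \geq 3$. For $x^2<3$ it follows from $\sinh^2 x \leq x^2/(1-x^2/3)$, which holds because the ratio of consecutive coefficients in $\sinh^2 x = \sum_{r \geq 1} 2^{2r-1}x^{2r}/(2r)!$ is at most $1/3$.

Lastly, $\va v_k-\va u$ is a strictly concave function of $\va u$ that vanishes at $0$ and $1$. It is therefore nonnegative, and its mean $\nu-1/2$ is positive and at least half its maximum.
\end{proof}

Given $x^1,\ldots,x^M \in \mathbb Z^L$ with average $\bar x$, their \emph{rounded averages} are the points $y^0,\ldots,y^{M-1} \in \mathbb Z^L$ with components
\begin{equation}
y^h_k = \left\lfloor \bar x_k+\frac h M \right\rfloor.
\end{equation}
This formula is consistent with the convention $x^l_0=y^h_0=0$. The following properties hold:
\begin{itemize}
\item[(a)]
$\sum_h y^h = \sum_l x^l$, by Hermite's identity.
\item[(b)]
$|y^h_k-\bar x_k|<1$ for all $h$ and $k$.
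\item[(c)]
If $\theta$ is an integer and $\bar x_j-\bar x_i \leq \theta$, then $y^h_j-y^h_i \leq \theta$ for all $h$. The same is true with both inequalities reversed.
\end{itemize}

For $M=2$, the next lemma is the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec \cite{Klartag19}, in the multidimensional form given in \cite{Halikias19}. For functions supported on $\{0,1\}^L$ it is due to Rinott and Saks \cite{Rinott93} and Aharoni and Keich \cite{Aharoni96}. We need it on $\mathbb Z^L$ for arbitrary $M$. The proof uses monotone coupling and entropy, as Gozlan, Roberto, Samson and Tetali \cite{Gozlan19} do for $M=2$.

\begin{lemma}
\label{lem: lattice}
Let $f_1,\ldots,f_M$ and $g_0,\ldots,g_{M-1}$ be nonnegative summable functions on $\mathbb Z^L$. Suppose that
\begin{equation}
\label{eq: hyp}
\prod_{l=1}^M f_l(x^l) \leq \prod_{h=0}^{M-1} g_h(y^h)
\end{equation}
for all $x^1,\ldots,x^M \in \mathbb Z^L$, where $y^0,\ldots,y^{M-1}$ are their rounded averages. Then
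\begin{equation}
\prod_{l=1}^M \sum_x f_l(x) \leq \prod_{h=0}^{M-1} \sum_x g_h(x).
\end{equation}
\end{lemma}

\begin{proof}
We begin with $L=1$. By truncation and a common translation, we may assume that every $f_l$ is supported on $\{0,\ldots,J\}$ and is not identically zero. For each $l$, split $[0,1]$ into $J+1$ consecutive intervals, possibly degenerate, with lengths proportional to $f_l(0),\ldots,f_l(J)$. Let $\va U$ be uniform on $(0,1)$, and let $\va X_l$ be the number of the $J$ division points that lie below $\va U$. The distribution of $\va X_l$ is then proportional to $f_l$. Let $\va Y_0,\ldots,\va Y_{M-1}$ be the rounded averages of $\va X_1,\ldots,\va X_M$.

Sort all $MJ$ division points as $z_1 \leq \cdots \leq z_{MJ}$, and put $z_r=0$ for $r \leq 0$ and $z_r=1$ for $r>MJ$. Since $\sum_l \va X_l \geq r$ if and only if $\va U>z_r$,
\begin{equation}
\Pr[\va Y_h=k] = z_{(k+1)M-h}-z_{kM-h}, \quad 0 \leq k \leq J.
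\end{equation}
Denoting entropy by $\mathcal H$, and with $\varphi(x) = -x\ln x$, $\varphi(0)=0$, it follows that
\begin{equation}
\label{eq: entropy}
\sum_h \mathcal H(\va Y_h) = \sum_{r=1-M}^{MJ} \varphi(z_{r+M}-z_r).
\end{equation}
Similarly, $\sum_l \mathcal H(\va X_l)$ is the sum of $\varphi(\beta-\alpha)$ over the $M(J+1)$ intervals $[\alpha,\beta]$ defined above. Their left endpoints are the numbers $z_r$ in \eqref{eq: entropy}, and their right endpoints are the numbers $z_{r+M}$, in some order. If two of these intervals satisfy $\alpha<\alpha' \leq \beta'<\beta$, exchanging their right endpoints preserves the sum of their lengths and makes the lengths closer. As $\varphi$ is concave, the sum does not decrease. Each exchange increases $\sum \alpha\beta$, so after finitely many exchanges the endpoints are paired in increasing order, as in \eqref{eq: entropy}. Hence $\sum_l \mathcal H(\va X_l) \leq \sum_h \mathcal H(\va Y_h)$. Combining this with \eqref{eq: hyp},
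\begin{equation}
\begin{split}
\sum_l \ln \sum_x f_l(x) & = \sum_l \left(\E[\ln f_l(\va X_l)]+\mathcal H(\va X_l)\right) \\
& \leq \sum_h \left(\E[\ln g_h(\va Y_h)]+\mathcal H(\va Y_h)\right) \leq \sum_h \ln \sum_x g_h(x),
\end{split}
\end{equation}
where the last step is Jensen's inequality.

For $L>1$ we use induction. Fix the last components of $x^1,\ldots,x^M$, which fixes those of $y^0,\ldots,y^{M-1}$, and apply the result in dimension $L-1$. This shows that the sums of $f_l$ and $g_h$ over the first $L-1$ components satisfy \eqref{eq: hyp} in dimension $1$. The case $L=1$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem: transfer}
Let $K \subseteq \mathbb R^L$ be a Borel set with $\bar c = \Pr[\va t \in K]>0$, and let $B \subseteq \mathbb Z^L$. Let $\va w^1, \va w^2, \ldots$ be independent vectors with the distribution of $\va w$ conditioned on $\va t \in K$. Suppose that, with probability $1$, the following holds for all sufficiently large $M$: whenever $x^1,\ldots,x^M \in \mathbb Z^L$ satisfy $\lambda(x^l-\va w^l) \in K$, their rounded averages belong to $B$. Then $\Pr[\va n \in B] \geq \bar c$.
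\end{lemma}

\begin{proof}
Let $F(w) = \Pr[\lambda(\va n-w) \in K]$. Since $\va n$ and $\va w$ are independent, $\E[F(\va w)] = \bar c$, and the distribution of $\va w^1$ has density $F/\bar c$ with respect to that of $\va w$. The function $x\ln x$ is bounded and convex on $[0,1]$. Thus $\ln F(\va w^1)$ is integrable, and
\begin{equation}
\label{eq: Jensen}
\E[\ln F(\va w^1)] = \frac{\E[F(\va w)\ln F(\va w)]}{\bar c} \geq \ln \bar c.
\end{equation}

The probability function of $\va n$ is $P(x) = p^L(1-p)^{x_L-L}$ if $x_k-x_{k-1} \geq 1$ for $k=1,\ldots,L$, and $0$ otherwise. If $x^1,\ldots,x^M$ satisfy these inequalities, so do their rounded averages, by (c). Property (a) then gives $\prod_l P(x^l) = \prod_h P(y^h)$.

Fix a realization of $\va w^1, \va w^2, \ldots$ and a value of $M$ for which the hypothesis holds. Let $f_l$ be $P$ times the indicator of $\lambda(x-\va w^l) \in K$, and let every $g_h$ be $P$ times the indicator of $B$. By the preceding paragraph these functions satisfy \eqref{eq: hyp}, and Lemma \ref{lem: lattice} yields
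\begin{equation}
\prod_{l=1}^M F(\va w^l) \leq \Pr[\va n \in B]^M.
\end{equation}
Taking $M$-th roots and letting $M \rightarrow \infty$, the result follows from the strong law of large numbers and \eqref{eq: Jensen}.
\end{proof}

\begin{lemma}
\label{lem: tails}
For any integer $N \geq 3$, with $\delta = \sqrt{(N+2)/17}$,
\begin{equation}
\label{eq: tails}
\gamma(N,N-1-\delta)>0.15, \quad 1-\gamma(N,N+1+\delta)>0.15.
\end{equation}
\end{lemma}

\begin{proof}
The median of $\gamma(N,\cdot)$ lies between $N-1/3$ and $N$ \cite{Chen86}, and by Stirling's formula its density is at most $1/\sqrt{2\pi(N-1)}$. Both quantities in \eqref{eq: tails} are therefore at least
\begin{equation}
\frac 1 2-\frac{4/3+\delta}{\sqrt{2\pi(N-1)}}.
\end{equation}
This expression increases with $N$, and exceeds $0.16$ for $N=7$. For $N=3,4,5,6$ we evaluate $1-\gamma(N,x) = e^{-x}\sum_{r=0}^{N-1} x^r/r!$ directly. The first quantity in \eqref{eq: tails} exceeds $0.18$, $0.22$, $0.24$, $0.26$ respectively, and the second exceeds $0.16$, $0.19$, $0.20$, $0.22$.
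\end{proof}

\end{document}
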